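# Strong Lagrange Duality for Feasible Evenly Convex Problems: A Closedness Characterization, with at Most 2n Multipliers in Dimension n

Claude

*Autonomous unpublished manuscript*

**Abstract** We minimize a proper evenly convex function on a locally convex space under arbitrarily many proper evenly convex constraints, assuming that the objective is finite at some feasible point. Fajardo, Rodríguez and Vidal proved strong Lagrange duality for this problem under three hypotheses. We show that a single weak\* closedness condition, known to be the right one for lower semicontinuous data, is necessary and sufficient. It follows from two of the three hypotheses, and it can hold when all three fail. In $\mathbb R^n$, the dual optimum is then attained with at most $2n-d$ nonzero multipliers, where $d$ is the dimension of the common domain of the data. This number cannot be lowered, even under the three original hypotheses. We also determine the convex functions whose epigraphs can be imposed as constraints without invalidating the closedness criterion. They form a class strictly larger than that of the evenly convex functions.

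**Keywords** Evenly convex function · Lagrange dual problem · Closedness condition · Steinitz's theorem

**Mathematics Subject Classification** 52A20 · 52A35 · 90C25 · 90C46

## 1 Introduction

Intersections of open halfspaces were named *evenly convex* (*e-convex*) sets by Fenchel [1]. They are the solution sets of linear systems in which strict inequalities are allowed [2], and their geometry is studied in [3]. Functions with an e-convex epigraph [4] include all the lower semicontinuous (lsc) convex ones. Since they need not coincide with their Fenchel biconjugates, their duality theory has been built on another scheme, the $c$-conjugation of [5]. An account can be found in [6].

Fajardo, Rodríguez and Vidal [7, Th. 4.1] used this scheme to prove strong Lagrange duality for problems with an e-convex objective and an arbitrary family of e-convex constraints. Their theorem has three hypotheses: the *e-convex cone constraint qualification* (ECCQ), an additivity property of e-affine minorants, and the $e'$-convexity of a sum of two epigraphs. Stable strong duality was studied by the same methods in [8]. In [9, Prop. 4.5], the theorem was extended beyond e-convex data, keeping analogues of the three hypotheses and adding an assumption on the optimal value.

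More is known for lsc convex data. There, weak\* closedness conditions on Fenchel conjugates give strong duality [10–12], and one of them characterizes it; see Dinh, Goberna, López and Volle [13, Th. 5.1]. For general convex data that condition is necessary but not sufficient. Characterizations without lower semicontinuity are given by Fang, Li and Ng [14] and by Fajardo and Vidal [15, Prop. 5.1]. They postulate a representation of the conjugate of the constrained objective, an object which already encodes the primal optimal value.

In this paper, we improve both the hypotheses and the conclusion of [7, Th. 4.1]. As in the proof given there, the objective is assumed to be finite at some feasible point.

First, we prove that the closedness condition of [13] characterizes strong duality for e-convex data. Consequently, the second hypothesis of [7] can be deleted and the other two can be weakened. The gain is considerable: we show that (ECCQ) never holds for real-valued constraints, unless every point of the space satisfies them. The proof rests on a property which is known from the finite-dimensional theory [1,6]: an e-convex set contains the open segment between any of its points and any point of its closure. This property plays the role of the closure conditions used by Hantoute, López and Zălinescu [16]. It is needed at only one feasible point, and we show in which sense it cannot be relaxed.

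Second, we bound the number of nonzero multipliers when the constraints depend on $n$ linear forms. For real-valued constraints, bounds such as $n$ or $n+1$ are classical consequences of the theorems of Carathéodory and Helly [17,18]. They fail for extended real-valued constraints, which are the only nontrivial ones that (ECCQ) admits. Using Steinitz's theorem [19], we prove that the exact bound is $2n-d$, where $d$ is the dimension of the image of the common domain of the data under the $n$ forms. This holds for all feasible problems with proper convex data. To our knowledge, both improvements are new.

Section 2 fixes the notation and collects three known lemmas. In Sect. 3, we state the dual problem and bound the size of its multipliers. Section 4 contains the main theorem. In Sect. 5, we compare it with the conditions of [7] and examine how far its assumptions can be relaxed.

## 2 Preliminaries

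Throughout, $X$ is a real separated locally convex space. Its dual $X^*$ carries the weak\* topology, and $X^*\times\mathbb R$ the product topology. We write $\operatorname{cl}$ for closures, $\operatorname{ri}$ for relative interiors in finite dimension, and $\delta_C$ for the indicator function of $C$. A set $C$ is e-convex iff each $z\notin C$ admits a continuous linear form $\ell$ with $\ell(x)<\ell(z)$ for all $x\in C$ [20]. A function is e-convex iff its epigraph is, and then so are its sublevel sets.

For $h:X\to\overline{\mathbb R}$, the symbols $\operatorname{dom}h$, $\operatorname{epi}h$, $\operatorname{cl}h$ and $h^*$ denote its effective domain, epigraph, lsc hull and Fenchel conjugate. If $h$ is convex and $\operatorname{cl}h$ is proper, then $\operatorname{cl}h=h^{**}$. We identify $(x^*,\beta)$ with the function $\langle\cdot,x^*\rangle-\beta$, so that $\operatorname{epi}h^*$ is the set of continuous affine minorants of $h$. Following [12], a set $U$ is *closed regarding* a set $V$ iff $(\operatorname{cl}U)\cap V=U\cap V$.

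The $c$-conjugation will be needed only for the comparisons in Sect. 5. Put $W:=X^*\times X^*\times\mathbb R$. Let $c(x,(x^*,y^*,\alpha))$ equal $\langle x,x^*\rangle$ if $\langle x,y^*\rangle<\alpha$, and $+\infty$ otherwise. The functions $c(\cdot,w)-\beta$, with $(w,\beta)\in W\times\mathbb R$, are called *e-affine*, and they are e-convex. The $c$-conjugate of a proper function $h$ is (see [15, Sect. 2])

$$
h^c(x^*,y^*,\alpha)=\begin{cases}h^*(x^*),&\text{if }\langle x,y^*\rangle<\alpha\text{ for all }x\in\operatorname{dom}h,\\+\infty,&\text{otherwise.}\end{cases}\tag{1}
$$

Thus $(w,\beta)\in\operatorname{epi}h^c$ iff $c(\cdot,w)-\beta\le h$. A subset of $W\times\mathbb R$ is *$e'$-convex* iff it has the form

$$
\{(w,\beta):c(x,w)-\gamma\le\beta\ \text{ for all }(x,\gamma)\in\Gamma\}\tag{2}
$$

for some $\Gamma\subseteq X\times\mathbb R$. Every set $\operatorname{epi}h^c$ is $e'$-convex. For proper functions $f_1,f_2$, the function $h_{f_1,f_2}$ of [7] can be written as

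$$
h_{f_1,f_2}=\sup\{c(\cdot,w)-\beta:(w,\beta)\in\operatorname{epi}f_1^c+\operatorname{epi}f_2^c\}.
$$

It is a minorant of $f_1+f_2$.

We shall use two forms of Fenchel's duality theorem.

**Lemma 2.1** ([21, Sect. 2.8]) *Let $h_1,h_2$ be proper convex functions on $X$, with $h_2$ finite and continuous at some point of $\operatorname{dom}h_1$. If $h_1+h_2\ge\gamma\in\mathbb R$, then there are continuous affine functions $a_i\le h_i$ with $a_1+a_2\ge\gamma$.*

**Lemma 2.2** ([17, Th. 16.4]) *Let $h_1,\dots,h_m$ be proper convex functions on a finite-dimensional space, with $\bigcap_i\operatorname{ri}\operatorname{dom}h_i\ne\emptyset$. If $\sum_ih_i\ge\gamma\in\mathbb R$, then there are affine functions $a_i\le h_i$ with $\sum_ia_i\ge\gamma$.*

In both cases, the cited result gives $u_i$ with $\sum_iu_i=0$ and $\sum_ih_i^*(u_i)\le-\gamma$, and one takes $a_i=\langle\cdot,u_i\rangle-h_i^*(u_i)$.

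Steinitz's theorem states that if the origin is interior to the convex hull of $V\subseteq\mathbb R^k$, $k\ge1$, then it is interior to the convex hull of at most $2k$ points of $V$ [19]. The next lemma is its well-known Helly-type form. We include a proof because our cones need not be closed. All cones contain the origin, and the intersection of an empty family is the whole space.

**Lemma 2.3** *If finitely many convex cones $C_i\subseteq\mathbb R^k$ have intersection $\{0\}$, then some subfamily of at most $2k$ of them has intersection $\{0\}$.*

*Proof* The case $k=0$ is trivial. Let $k\ge1$, and suppose that every set $I$ of at most $2k$ indices admits a nonzero $y_I\in\bigcap_{i\in I}C_i$. The convex cone $P_i\subseteq C_i$ generated by $\{y_I:I\ni i\}$ is polyhedral, say
$$P_i=\{y:\langle y,v\rangle\le0\text{ for all }v\in V_i\},$$
with $V_i$ finite. Since $\bigcap_iP_i=\{0\}$, the origin is interior to the convex hull of $\bigcup_iV_i$. By Steinitz's theorem, the same is true of $\bigcup_{i\in I}V_i$ for some $I$ with $|I|\le2k$. Hence $\bigcap_{i\in I}P_i=\{0\}$, although this set contains $y_I$. □

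## 3 Lagrange Dual Problem and Size of the Multipliers

We study the problem

$$
\inf f(x)\quad\text{s.t.}\quad g_t(x)\le0,\ t\in T,\tag{$P$}
$$

where $T$ is any index set. Its constraint system is denoted by $\sigma$, the solution set of $\sigma$ by $A$, and the optimal value by $v(P)$. **From now on, $f$ and all the $g_t$ are proper convex functions, and $A\cap\operatorname{dom}f\ne\emptyset$.** Even convexity is assumed only where stated.

Let $\mathbb R_+^{(T)}$ be the set of nonnegative families $\lambda=(\lambda_t)_{t\in T}$ whose support $\operatorname{supp}\lambda:=\{t:\lambda_t>0\}$ is finite. As in [7, Ex. 5.2] and [13], we put $\lambda g:=\sum_{t\in\operatorname{supp}\lambda}\lambda_tg_t$, which is the zero function for $\lambda=0$. The Lagrange dual problem is

$$
\sup q(\lambda)\quad\text{s.t.}\quad\lambda\in\mathbb R_+^{(T)},\qquad\text{where }\ q(\lambda):=\inf_{x\in X}\{f(x)+\lambda g(x)\}.\tag{$D_L$}
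$$

Since $\lambda g\le\delta_A$, we have $q(\lambda)\le v(P)<+\infty$. *Strong duality* means that $q(\lambda)=v(P)$ for some $\lambda\in\mathbb R_+^{(T)}$.

**Definition 3.1** Problem $(P)$ is *of type $(n,d)$* iff there is a linear map $L:X\to\mathbb R^n$ such that

(i) $g_t(x)=g_t(x')$ for all $t\in T$ and all $x,x'\in\operatorname{dom}f$ with $Lx=Lx'$;

(ii) the convex set $L\big(\operatorname{dom}f\cap\bigcap_{t\in T}\operatorname{dom}g_t\big)$ has dimension $d$.

Every problem in $\mathbb R^n$ is of type $(n,d)$, where $d$ is the dimension of the common domain of its data. The definition also covers infinite-dimensional problems whose constraints depend on $n$ linear forms, or whose objective has an $n$-dimensional domain.

**Theorem 3.1** *Let $(P)$ be of type $(n,d)$. For every $\lambda\in\mathbb R_+^{(T)}$ there is $\mu\in\mathbb R_+^{(T)}$ such that*
$$
\operatorname{supp}\mu\subseteq\operatorname{supp}\lambda,\qquad|\operatorname{supp}\mu|\le2n-d,\qquad q(\mu)\ge q(\lambda).
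$$

*Proof* Put $S:=\operatorname{supp}\lambda$ and $\gamma:=q(\lambda)$. If $S=\emptyset$ or $\gamma=-\infty$, take $\mu=0$. So let $S\neq\emptyset$ and $\gamma\in\mathbb R$.

For $y\in L(\operatorname{dom}f)$, define $\varphi(y):=\inf\{f(x):Lx=y\}$, and let $\psi_t(y)$ be the common value of $g_t$ at the points $x\in\operatorname{dom}f$ with $Lx=y$. Outside $L(\operatorname{dom}f)$, give all these functions the value $+\infty$. They are convex on $\mathbb R^n$. The $\psi_t$ are proper, whereas $\varphi$ may take the value $-\infty$. For $\nu\in\mathbb R_+^{(T)}$, we have

$$
q(\nu)\ge\gamma\iff\varphi+\sum_{t\in\operatorname{supp}\nu}\nu_t\psi_t\ge\gamma\ \text{ on }\ D_\nu:=\operatorname{dom}\varphi\cap\bigcap_{t\in\operatorname{supp}\nu}\operatorname{dom}\psi_t.\tag{3}
$$

The convex set $D_\lambda=\bigcap_{t\in S}\operatorname{dom}\psi_t$ contains the set in Definition 3.1(ii), so its dimension $e$ is at least $d$. It also contains a point $y_0$ with $\psi_t(y_0)\le0$ for all $t$, namely the image of any point of $A\cap\operatorname{dom}f$. After a translation in $\mathbb R^n$, we may assume that $0\in\operatorname{ri}D_\lambda$. Then $M:=\mathbb R_+D_\lambda$ is a linear subspace of dimension $e$.

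*Step 1: at most $2(n-e)$ constraints confine the Lagrangian to $M$.* For $t\in S$, the convex cone $C_t:=\mathbb R_+\operatorname{dom}\psi_t$ contains $M$, so $C_t+M=C_t$. Since $S$ is finite and the domains are convex sets containing the origin,
$$\bigcap_{t\in S}C_t=\mathbb R_+D_\lambda=M.$$
Lemma 2.3, applied in $\mathbb R^n/M$, gives $S_1\subseteq S$ with $|S_1|\le2(n-e)$ and $\bigcap_{t\in S_1}C_t=M$. Therefore,

$$
D_\nu\subseteq M\quad\text{whenever}\quad S_1\subseteq\operatorname{supp}\nu.\tag{4}
$$

*Step 2: linearization on $M$.* By (3), $\varphi$ is finite on $D_\lambda$. If $\varphi(y)=-\infty$ for some $y\in M$, convexity would give $\varphi(\varepsilon y)=-\infty$ for $0<\varepsilon<1$. This is impossible, since $\varepsilon y\in D_\lambda$ for small $\varepsilon$.

Hence the restrictions to $M$ of $\varphi$ and of $\lambda_t\psi_t$, $t\in S$, are proper convex functions, all finite near the origin of $M$. By Lemma 2.2, there are affine functions $b$ and $a_t$ on $M$ such that

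$$
b\le\varphi,\qquad a_t\le\psi_t\ \ (t\in S),\qquad b+\sum_{t\in S}\lambda_ta_t\ge\gamma\qquad\text{on }M.\tag{5}
$$

*Step 3: at most $e$ further constraints are needed.* Put $S_2:=S\setminus S_1$, and let $u_t\in M^*$ be the linear part of $a_t$. Consider the linear program

$$
\max\sum_{t\in S_2}\nu_ta_t(y_0)\quad\text{s.t.}\quad\sum_{t\in S_2}\nu_tu_t=\sum_{t\in S_2}\lambda_tu_t,\quad\nu_t\ge0\ \ (t\in S_2).
$$

The family $(\lambda_t)_{t\in S_2}$ is feasible. The objective is bounded above by $0$, because $a_t(y_0)\le\psi_t(y_0)\le0$. As the program has $e$ scalar equations, it has a basic optimal solution $\bar\nu$, with at most $e$ nonzero components.

The affine function $\sum_{t\in S_2}(\bar\nu_t-\lambda_t)a_t$ has zero linear part and is nonnegative at $y_0$. It is thus nonnegative on $M$. Let $\mu$ equal $\lambda$ on $S_1$, $\bar\nu$ on $S_2$, and $0$ elsewhere. By (4) and (5), on $D_\mu$ we have
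$$
\varphi+\sum_{t\in\operatorname{supp}\mu}\mu_t\psi_t\ \ge\ b+\sum_{t\in S}\mu_ta_t\ \ge\ b+\sum_{t\in S}\lambda_ta_t\ \ge\ \gamma.
$$
So $q(\mu)\ge\gamma$ by (3), and $|\operatorname{supp}\mu|\le2(n-e)+e\le2n-d$. □

For real-valued data on $\mathbb R^n$, we have $d=n$ and recover the classical bound $n$. The next example shows that $2n-d$ is optimal for all $n\ge1$ and $0\le d\le n$.

*Example 3.1* Let $X=\mathbb R^n$, $k:=n-d$ and $f(x):=-\sum_{i=1}^nx_i$. Put $\theta(r):=-\sqrt r$ for $r\ge0$, and $\theta(r):=+\infty$ for $r<0$. Consider the $2n-d$ lsc convex constraints
$$
\theta(x_i)\le0,\quad\theta(-x_i)\le0\quad(i\le k),\qquad\quad\delta_{]-\infty,0]}(x_i)\le0\quad(i>k).
$$
Both $A$ and the common domain equal $\{0\}^k\times(-\mathbb R_+)^d$, and $v(P)=0$. The sum of all the constraint functions is $\delta_A$, so strong duality holds.

For every $\lambda$, the function $f+\lambda g$ is a sum of $n$ functions of one variable, each vanishing at $0$. Hence $q(\lambda)=0$ only if each of them is nonnegative. If a multiplier attached to $x_i$ is zero, the $i$-th function is
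$$-r,\qquad -r+\kappa\theta(r)\qquad\text{or}\qquad -r+\kappa\theta(-r),$$
with $\kappa>0$. The first two are negative for $r>0$, and the third is negative for $-\kappa^2<r<0$. Thus every dual optimal solution has exactly $2n-d$ nonzero components.

Note that the $n$ constraints whose domains are $\{x:x_i\le0\}$ already give the primal value $0$. So a Helly-type reduction of the primal problem does not detect the number of multipliers.

## 4 A Characterization of Strong Duality for Evenly Convex Optimization

As in the lsc theory [12,13], we associate with $(P)$ the following subsets of $X^*\times\mathbb R$:
$$
K:=\bigcup_{\lambda\in\mathbb R_+^{(T)}}\operatorname{epi}(\lambda g)^*,\qquad K_f:=\bigcup_{\lambda\in\mathbb R_+^{(T)}}\operatorname{epi}(f+\lambda g)^*.
$$
Reading their elements as affine minorants, we see that $K$ is a convex cone and that

$$
\operatorname{epi}f^*+K\subseteq K_f\subseteq\operatorname{epi}(f+\delta_A)^*.\tag{6}
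$$

We first isolate the consequence of even convexity that will be used.

**Definition 4.1** A point $x_0\in\operatorname{dom}h$ is an *anchor* of a proper convex function $h$ iff

$$
h((1-s)x_0+sx)\le(1-s)h(x_0)+sr\quad\text{for all }(x,r)\in\operatorname{cl}\operatorname{epi}h,\ s\in\,]0,1[.\tag{7}
$$

An *anchor of $(P)$* is a point of $A$ which is an anchor of $f$ and of every $g_t$.

If $h$ has an anchor, then (7) prevents $\operatorname{cl}h$ from taking the value $-\infty$. In that case $\operatorname{cl}h=h^{**}$ and $\operatorname{epi}h^*\ne\emptyset$.

**Lemma 4.1** *Let $h$ be proper and convex. A point $x_0\in\operatorname{dom}h$ is an anchor of $h$ in each of the following cases:*

(i) *$h$ is e-convex;*

(ii) *$h$ is continuous at $x_0$;*

(iii) *$X$ is finite-dimensional and $x_0\in\operatorname{ri}\operatorname{dom}h$.*

*In particular, if $f$ and all the $g_t$ are e-convex, every point of $A\cap\operatorname{dom}f$ is an anchor of $(P)$.*

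*Proof* (i) Put $z_0:=(x_0,h(x_0))$, take $z_1\in\operatorname{cl}\operatorname{epi}h$, and let $z_s:=(1-s)z_0+sz_1$ with $0<s<1$. If $z_s\notin\operatorname{epi}h$, some continuous linear form $\ell$ satisfies $\ell<\ell(z_s)$ on $\operatorname{epi}h$. Then $\ell(z_0)<\ell(z_s)$ and $\ell(z_1)\le\ell(z_s)$, which contradicts the linearity of $\ell$.

(ii), (iii) For $\varepsilon>0$, the point $(x_0,h(x_0)+\varepsilon)$ lies in the interior of $\operatorname{epi}h$ in case (ii), and in its relative interior in case (iii). So the open segment joining it to any point of $\operatorname{cl}\operatorname{epi}h$ lies in $\operatorname{epi}h$. This gives (7) with $h(x_0)+\varepsilon$ in place of $h(x_0)$, and we let $\varepsilon\to0$. □

The next formula is well known for lsc data; see [13, Lem. 5.2]. We follow the usual separation argument, and the anchor enters in its last step.

**Proposition 4.1** *If $(P)$ has an anchor, then*
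$$
\operatorname{cl}(\operatorname{epi}f^*+K)=\operatorname{cl}K_f=\operatorname{epi}(f+\delta_A)^*\qquad\text{and}\qquad\operatorname{cl}K=\operatorname{epi}\delta_A^*.
$$

*Proof* The last formula is the case $f=0$ of the first. Let $x_0$ be an anchor of $(P)$, and put $B:=\operatorname{epi}f^*+K$, a nonempty convex set. Since the largest set in (6) is closed, it suffices to show that it is contained in $\operatorname{cl}B$.

Suppose that $(u^*,\eta)\in\operatorname{epi}(f+\delta_A)^*\setminus\operatorname{cl}B$. By separation, there are $x\in X$ and $\rho,\gamma\in\mathbb R$ such that

$$
\langle x,x^*\rangle-\rho\beta\le\gamma<\langle x,u^*\rangle-\rho\eta\qquad\text{for all }(x^*,\beta)\in B.\tag{8}
$$

As $B+(\{0\}\times\mathbb R_+)=B$, we have $\rho\ge0$. By (6), $\langle x_0,x^*\rangle-\beta\le f(x_0)$ on $B$. Hence (8) remains true for $(x+\varepsilon x_0,\rho+\varepsilon,\gamma+\varepsilon f(x_0))$ when $\varepsilon>0$ is small. After rescaling, we may therefore assume that $\rho=1$.

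Since $0\in K$, the first inequality in (8) gives $f^{**}(x)\le\gamma$. Since $K$ is a cone and $\operatorname{epi}f^*\neq\emptyset$, it also gives $\langle x,x^*\rangle-\beta\le0$ on $K$. But $K$ contains every $\operatorname{epi}g_t^*$, so $g_t^{**}(x)\le0$ for all $t$. In other words,
$$
(x,\gamma)\in\operatorname{cl}\operatorname{epi}f\qquad\text{and}\qquad(x,0)\in\operatorname{cl}\operatorname{epi}g_t\quad(t\in T).
$$

Let $x_s:=(1-s)x_0+sx$, with $0<s<1$. By (7), $g_t(x_s)\le(1-s)g_t(x_0)\le0$ for all $t$, so $x_s\in A$. Applying (7) to $f$, we obtain
$$
\eta\ \ge\ \langle x_s,u^*\rangle-f(x_s)\ \ge\ \langle x_s,u^*\rangle-(1-s)f(x_0)-s\gamma.
$$
Letting $s\to1$ yields $\eta\ge\langle x,u^*\rangle-\gamma$, contrary to (8). □

We can now prove the main result.

**Theorem 4.1** *Let $f$ and $g_t$, $t\in T$, be proper e-convex functions with $A\cap\operatorname{dom}f\ne\emptyset$ or, more generally, proper convex functions such that $(P)$ has an anchor.*

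(i) *The equality*
$$
\inf_{x\in A}f(x)=\max_{\lambda\in\mathbb R_+^{(T)}}\ \inf_{x\in X}\{f(x)+\lambda g(x)\}
$$
*holds if and only if $K_f$ is closed regarding $\{0\}\times\mathbb R$.*

(ii) *The following statements are equivalent:*

- (a) *$K_f$ is closed;*
- (b) *strong duality holds for the objective $f-x^*$, for every $x^*\in X^*$;*
- (c) *strong duality holds for the objective $f+p$, for every proper convex function $p$ which is finite and continuous at some point of $A\cap\operatorname{dom}f$.*

(iii) *Let $(P)$ be of type $(n,d)$. Whenever strong duality holds for one of the objectives in (i) or (ii), the corresponding dual problem has an optimal solution with at most $2n-d$ nonzero components. This bound is attained for all $n\ge1$ and $0\le d\le n$.*

*Proof* Fix $x^*\in X^*$ and put $v:=\inf_A(f-x^*)<+\infty$. By Proposition 4.1 and the definition of $K_f$,
$$
\begin{aligned}
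(x^*,\beta)\in\operatorname{cl}K_f&\iff v\ge-\beta,\\
(x^*,\beta)\in K_f&\iff\inf_X(f-x^*+\lambda g)\ge-\beta\ \text{ for some }\lambda\in\mathbb R_+^{(T)}.
\end{aligned}
$$
If $v=-\infty$, no $\beta$ satisfies either condition, and strong duality holds trivially. If $v\in\mathbb R$, the two conditions are equivalent for all $\beta$ exactly when the second one holds for $\beta=-v$. Thus $K_f$ is closed regarding $\{x^*\}\times\mathbb R$ iff strong duality holds for $f-x^*$. This proves (i) and the equivalence of (a) and (b).

Clearly, (c) implies (b). Assume (a), and let $p$ be as in (c). We may suppose that $v:=\inf_A(f+p)$ is finite. Lemma 2.1 provides continuous affine functions $a_1\le f+\delta_A$ and $a_2\le p$ with $a_1+a_2\ge v$. By (a) and Proposition 4.1, $a_1\le f+\lambda g$ for some $\lambda$. Hence $f+p+\lambda g\ge v$, which proves (c).

For (iii), put $D:=\operatorname{dom}f\cap\bigcap_t\operatorname{dom}g_t$. If $p$ is as in (c), then $\operatorname{dom}p$ is a neighbourhood of a point of the convex set $D$. So $D\cap\operatorname{dom}p$ and $D$ have the same affine hull, and the problem with objective $f+p$ is again of type $(n,d)$. It remains to apply Theorem 3.1 to a dual optimal solution. The bound is attained in Example 3.1. □

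The theorem in [7] separates a qualification of $\sigma$ from conditions linking $f$ and $A$. Our result also has a version of this form, which extends the lsc scheme of [11].

**Corollary 4.1** *Under the assumptions of Theorem 4.1, strong duality holds if $K$ is closed and $\operatorname{epi}f^*+\operatorname{epi}\delta_A^*$ is closed regarding $\{0\}\times\mathbb R$. If both sets are closed, then so is $K_f$.*

*Proof* By Proposition 4.1, $K=\operatorname{epi}\delta_A^*$. The same proposition and (6) then show that $K_f$ lies between $\operatorname{epi}f^*+\operatorname{epi}\delta_A^*$ and its closure. So $K_f$ inherits either closedness property from this sum, and Theorem 4.1(i) applies. □

*Remark 4.1* The assumption $A\cap\operatorname{dom}f\ne\emptyset$ is implicit in [7, Th. 4.1], whose proof treats only the case $v(P)<+\infty$. It cannot be omitted from Theorem 4.1. For $X=\mathbb R$, $f=\delta_{]0,+\infty[}$ and the single constraint $x\le0$, the set $K_f=\mathbb R\times\mathbb R_+$ is closed, but $v(P)=+\infty$ and $q\equiv0$.

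*Remark 4.2* With the alternative convention $0\cdot(+\infty)=+\infty$, the set $K_f$ is replaced by a set lying between $K_f$ and $\operatorname{epi}(f+\delta_A)^*$. Its closure is unchanged, so parts (i) and (ii) of Theorem 4.1 hold for that dual problem too, with the same proof.

## 5 Comparing Regularity Conditions

Up to and including Proposition 5.3, $f$ and the $g_t$ are e-convex. The hypotheses of [7, Th. 4.1] are the following:

- (H1) $\sigma$ verifies (ECCQ), that is, $\bigcup_{\lambda\in\mathbb R_+^{(T)}}\operatorname{epi}(\lambda g)^c$ is $e'$-convex;
- (H2) $f+\delta_A=h_{f,\delta_A}$;
- (H3) $\operatorname{epi}f^c+\operatorname{epi}\delta_A^c$ is $e'$-convex.

By [7, Prop. 4.1], (H1) holds iff the union in it equals $\operatorname{epi}\delta_A^c$. We begin by determining what (H1) requires beyond the closedness of $K$.

**Proposition 5.1** *The system $\sigma$ verifies (ECCQ) if and only if $K$ is closed and*

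$$
\text{every open halfspace }H\supseteq A\text{ admits }\lambda\in\mathbb R_+^{(T)}\text{ with }\lambda g\ge0\text{ and }\operatorname{dom}\lambda g\subseteq H.\tag{9}
$$

*In that case, $A=\bigcap_{t\in T}\operatorname{dom}g_t$. If $T$ is finite, (ECCQ) holds if and only if $\lambda g=\delta_A$ for some $\lambda\in\mathbb R_+^{(T)}$.*

*Proof* By (1), (ECCQ) means the following. Let $a$ be a continuous affine minorant of $\delta_A$, and let $H\supseteq A$ be an open halfspace or $X$. Then there is $\lambda$ with $a\le\lambda g$ and $\operatorname{dom}\lambda g\subseteq H$.

Taking $H=X$ gives $K=\operatorname{epi}\delta_A^*$, which is closed, and taking $a=0$ gives (9). Conversely, if $K$ is closed, Proposition 4.1 provides $\lambda'$ with $a\le\lambda'g$. Take $\lambda''$ from (9), or $\lambda''=0$ if $H=X$. Then $\lambda'+\lambda''$ has both required properties.

Assume (ECCQ), and let $x\notin A$. Since $A$ is e-convex, some open halfspace contains $A$ and misses $x$. By (9), there is $\lambda$ with $\lambda g\ge0$ and $\lambda g(x)=+\infty$. Hence $A=\bigcap_t\operatorname{dom}g_t$.

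The set $\{\lambda:\lambda g\ge0\}$ is stable under addition. If $T$ is finite, it therefore has an element $\bar\lambda$ whose support contains the supports of all its elements. By the previous paragraph, $\bar\lambda g=+\infty$ outside $A$. Since $0\le\bar\lambda g\le\delta_A$, we get $\bar\lambda g=\delta_A$. The converse is immediate. □

Thus, for real-valued constraints, (ECCQ) forces $A=X$. For finitely many constraints, it holds only when one multiplier is optimal for every objective.

**Proposition 5.2** *If (H1) and (H3) hold, then $K_f$ is closed. In particular, (H2) can be deleted from [7, Th. 4.1].*

*Proof* By Proposition 5.1, $K$ is closed. Moreover,

$$
\{(x^*,\beta):(x^*,0,1,\beta)\in\operatorname{epi}f^c+\operatorname{epi}\delta_A^c\}=\operatorname{epi}f^*+\operatorname{epi}\delta_A^*.\tag{10}
$$

Both inclusions follow from (1); for "$\supseteq$", take $(y^*,\alpha)=(0,\tfrac12)$ in each summand. The section at $(y^*,\alpha)=(0,1)$ of a set of the form (2) is defined by the inequalities $\langle x,x^*\rangle-\gamma\le\beta$, so it is closed. Hence (H3) makes the set (10) closed, and Corollary 4.1 applies. □

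The bound on the number of multipliers cannot be improved by returning to (H1)–(H3).

*Example 5.1* In Example 3.1, (H1) holds because the constraint functions add up to $\delta_A$. The objective $f$ is linear and $A$ is a closed convex cone. For each affine minorant $a$ of $\delta_A$ we have $f+a\le h_{f,\delta_A}$, and taking the supremum over $a$ gives (H2). Finally, if $A^\circ$ denotes the negative polar cone of $A$, then (1) yields
$$
\operatorname{epi}f^c+\operatorname{epi}\delta_A^c=(f+A^\circ)\times A^\circ\times\,]0,+\infty[\,\times\mathbb R_+=\operatorname{epi}(f+\delta_A)^c.
$$
So (H3) holds as well.

Two more sufficient conditions appear in [7, Sect. 5]. Condition (C4$_L$) requires, among other things, that $g(\operatorname{dom}f)+\mathbb R_+^T$ generate a cone which is a linear subspace. Condition (C5$_L$) requires the projection of $\operatorname{epi}\Phi^c$ onto $W\times\mathbb R$ to be $e'$-convex, where $\Phi(x,b):=f(x)$ if $g_t(x)\le b_t$ for all $t$, and $\Phi(x,b):=+\infty$ otherwise. In the next example, whose objective is adapted from [7, Ex. 5.3], $K_f$ is closed while (H1), (H2), (H3), (C4$_L$) and (C5$_L$) all fail.

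*Example 5.2* Let $X=\mathbb R^3$, take the single constraint $g(x):=x_1\le0$, and let
$$
f(x):=\begin{cases}x_2^2/x_1,&\text{if }x_1>0,\ x_3>0,\\0,&\text{if }x_1=x_2=0,\ x_3>0,\\+\infty,&\text{otherwise.}\end{cases}
$$
The epigraph of $f$ is the intersection of a closed convex set with an open halfspace, so $f$ is e-convex. It is not lsc at the origin. Its conjugate is the indicator function of $\{u:u_1+u_2^2/4\le0,\ u_3\le0\}$. Therefore
$$
K_f=\operatorname{epi}f^*+\operatorname{epi}\delta_A^*=\mathbb R^2\times(-\mathbb R_+)\times\mathbb R_+
$$
is closed, and all the statements in Theorem 4.1(ii) hold.

Hypothesis (H1) fails by Proposition 5.1. Condition (C4$_L$) fails because $g(\operatorname{dom}f)+\mathbb R_+=\mathbb R_+$.

Since $f(0,0,\tau)=0$ for all $\tau>0$, each $(x^*,y^*,\alpha,\beta)\in\operatorname{epi}f^c$ has $\alpha\ge0$ and $\beta\ge0$. Since $0\in A$, each element of $\operatorname{epi}\delta_A^c$ has $\alpha>0$ and $\beta\ge0$. Hence $h_{f,\delta_A}(0)\le0$, whereas $f(0)=+\infty$. So (H2) fails.

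Finally, let $\Sigma$ be the set in (H3) or the one in (C5$_L$). It contains $(x^*,0,1,\beta)$ for all $(x^*,\beta)\in K_f$. This follows from (10) in the first case, and from $\Phi^*(x^*,-\lambda)=(f+\lambda g)^*(x^*)$, $\lambda\ge0$, in the second. Also, $y_2^*=0$ for every $(x^*,y^*,\alpha,\beta)\in\Sigma$, because $\operatorname{dom}f$, $A$ and $\operatorname{dom}\Phi$ contain lines along which only $x_2$ varies.

Suppose that $\Sigma$ has the form (2). The first property forces $x_1=x_2=0$ and $\gamma\ge0$ for all $(x,\gamma)\in\Gamma$. But then $(0,(0,1,0),1,0)\in\Sigma$, contrary to the second property. So (H3) and (C5$_L$) fail.

Neither of the two hypotheses for strong duality in Corollary 4.1 can be weakened on its own, as long as one concerns only $\sigma$ and the other only $f$ and $A$.

**Proposition 5.3**

(i) *If $K$ is not closed, then strong duality fails for some continuous linear objective $\ell$, although $\operatorname{epi}\ell^*+\operatorname{epi}\delta_A^*$ is closed.*

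(ii) *If $\operatorname{epi}f^*+\operatorname{epi}\delta_A^*$ is not closed regarding $\{0\}\times\mathbb R$, then strong duality fails for $f$ and some e-convex system which has solution set $A$ and verifies (ECCQ).*

*Proof* (i) Apply Theorem 4.1(ii) to the zero objective. The sum in the statement is a translate of $\operatorname{epi}\delta_A^*$.

(ii) Take as constraint functions all the e-affine minorants of $\delta_A$. Their solution set is $A$, because $A$ is e-convex. The system verifies (ECCQ), because each $(w,\beta)\in\operatorname{epi}\delta_A^c$ belongs to $\operatorname{epi}a^c$ for the constraint function $a=c(\cdot,w)-\beta$.

Put $B:=\operatorname{epi}f^*+\operatorname{epi}\delta_A^*$ and choose $(0,\beta)\in\operatorname{cl}B\setminus B$. Since $\operatorname{cl}B\subseteq\operatorname{epi}(f+\delta_A)^*$, we have $v(P)\ge-\beta$. Strong duality would give $\lambda$ with $f+\lambda g\ge-\beta$. The function $\lambda g$ is finite and continuous at every point of $A$. By Lemma 2.1, there would be continuous affine functions $a_1\le f$ and $a_2\le\lambda g\le\delta_A$ with $a_1+a_2\ge-\beta$. This means that $(0,\beta)\in B$, a contradiction. □

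We finish with the assumption on the data. For a function whose epigraph is imposed as a constraint, the anchor property is exactly what the closedness criterion requires.

**Theorem 5.1** *For a proper convex function $h$ on $X$, the following statements are equivalent:*

(i) *Every point of $\operatorname{dom}h$ is an anchor of $h$.*

(ii) *Consider any consistent system in $X\times\mathbb R$ formed by $h(x)-r\le0$ and a family of continuous affine inequalities. If its cone $K$ is closed, then strong duality holds for every continuous linear objective.*

*Proof* Put $G(x,r):=h(x)-r$. We have $(\operatorname{cl}G)(x,r)=(\operatorname{cl}h)(x)-r$. So, under (i), every point of $\operatorname{dom}G$ is an anchor of $G$. Then (ii) follows from Theorem 4.1(ii), applied to the zero objective.

Suppose that (i) fails. Then there are $z_0\in\operatorname{epi}h$, $z_1\in\operatorname{cl}\operatorname{epi}h$ and $s\in\,]0,1[$ such that $z_s:=(1-s)z_0+sz_1\notin\operatorname{epi}h$. Let $J:=[z_0,z_1]\subseteq\operatorname{cl}\operatorname{epi}h$. Take as constraint functions $G$ and all the continuous affine minorants of $\delta_J$. The solution set is $A=J\cap\operatorname{epi}h$, and convexity gives $z_0\in A\subseteq[z_0,z_s[$.

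We claim that $K=\operatorname{epi}\delta_J^*$. The inclusion "$\supseteq$" holds by construction. Conversely, each $a\in K$ satisfies $a\le\kappa G+b$ for some $\kappa\ge0$ and some continuous affine $b\le\delta_J$. Then $a\le b$ on $\operatorname{epi}h$ and, by continuity, on $J$. So $a\le\delta_J$, which proves the claim. In particular, $K$ is closed.

Since $z_1\ne z_0$, there is a continuous linear objective $\ell$ with $\ell(z_1)=\ell(z_0)-1$. Its infimum over $A$ is at least $\ell(z_0)-s$. On the other hand, if $\ell+\lambda g\ge\gamma\in\mathbb R$, then $\gamma-\ell\in K$, and so $\gamma\le\ell(z_1)$. The duality gap is thus at least $1-s>0$, and (ii) fails. □

By Lemma 4.1, the class in Theorem 5.1 contains all proper e-convex functions. A standard example of a non-exposed extreme point shows that the inclusion is strict.

*Example 5.3* Let $Q\subseteq\mathbb R^2$ be the sum of $[-1,1]\times\{0\}$ and the closed unit disc, and put $C:=Q\setminus\{(1,1)\}$. Since $(1,1)$ is an extreme point of $Q=\operatorname{cl}C$, the set $C$ is convex and each of its points is an anchor of $\delta_C$. The only line supporting $Q$ at $(1,1)$ is $x_2=1$, and it meets $C$. Hence neither $C$ nor $\delta_C$ is e-convex.

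## 6 Conclusions

For e-convex problems whose objective is finite at some feasible point, strong Lagrange duality is characterized by the same weak\* closedness condition as for lsc convex problems. The additional requirements that the hypotheses of [7] place on the effective domains are not needed. Even convexity itself can be replaced by a segment property at one feasible point, and Theorem 5.1 gives a precise sense in which this property is necessary.

The effective domains do affect the number of multipliers. Under strong duality, a feasible convex problem in $\mathbb R^n$ whose data have a $d$-dimensional common domain has a dual optimal solution with at most $2n-d$ nonzero components, and no smaller bound is valid in general.

## References

1. Fenchel, W.: A remark on convex sets and polarity. Comm. Sém. Math. Univ. Lund, Tome Supplémentaire, 82–89 (1952)
2. Goberna, M.A., Jornet, V., Rodríguez, M.M.L.: On linear systems containing strict inequalities. Linear Algebra Appl. **360**, 151–171 (2003)
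3. Klee, V., Maluta, E., Zanco, C.: Basic properties of evenly convex sets. J. Convex Anal. **14**, 137–148 (2007)
4. Rodríguez, M.M.L., Vicente-Pérez, J.: On evenly convex functions. J. Convex Anal. **18**, 721–736 (2011)
5. Martínez-Legaz, J.E., Vicente-Pérez, J.: The e-support function of an e-convex set and conjugacy for e-convex functions. J. Math. Anal. Appl. **376**, 602–612 (2011)
6. Fajardo, M.D., Goberna, M.A., Rodríguez, M.M.L., Vicente-Pérez, J.: Even Convexity and Optimization. Springer, Cham (2020)
7. Fajardo, M.D., Rodríguez, M.M.L., Vidal, J.: Lagrange duality for evenly convex optimization problems. J. Optim. Theory Appl. **168**, 109–128 (2016)
8. Fajardo, M.D., Vidal, J.: Stable strong Fenchel and Lagrange duality for evenly convex optimization problems. Optimization **65**, 1675–1691 (2016)
9. Fajardo, M.D., Vidal, J.: A new insight into Lagrange duality on DC optimization. arXiv:2503.20931 (2025)
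10. Jeyakumar, V., Dinh, N., Lee, G.M.: A new closed cone constraint qualification for convex optimization. Applied Mathematics Report AMR 04/8, University of New South Wales (2004)
11. Dinh, N., Goberna, M.A., López, M.A., Son, T.Q.: New Farkas-type constraint qualifications in convex infinite programming. ESAIM Control Optim. Calc. Var. **13**, 580–597 (2007)
12. Boţ, R.I.: Conjugate Duality in Convex Optimization. Springer, Berlin (2010)
13. Dinh, N., Goberna, M.A., López, M.A., Volle, M.: Relaxed Lagrangian duality in convex infinite optimization: reducibility and strong duality. arXiv:2106.01662 (2021)
14. Fang, D.H., Li, C., Ng, K.F.: Constraint qualifications for extended Farkas's lemmas and Lagrangian dualities in convex infinite programming. SIAM J. Optim. **20**, 1311–1332 (2009)
15. Fajardo, M.D., Vidal, J.: Lagrange duality on DC evenly convex optimization problems via a generalized conjugation scheme. arXiv:2403.11248 (2024)
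16. Hantoute, A., López, M.A., Zălinescu, C.: Subdifferential calculus rules in convex analysis: a unifying approach via pointwise supremum functions. SIAM J. Optim. **19**, 863–882 (2008)
17. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
18. Borwein, J.M.: Direct theorems in semi-infinite convex programming. Math. Program. **21**, 301–318 (1981)
19. Danzer, L., Grünbaum, B., Klee, V.: Helly's theorem and its relatives. In: Convexity, Proc. Sympos. Pure Math., vol. 7, pp. 101–180. American Mathematical Society, Providence (1963)
20. Daniilidis, A., Martínez-Legaz, J.E.: Characterizations of evenly convex sets and evenly quasiconvex functions. J. Math. Anal. Appl. **273**, 58–66 (2002)
21. Zălinescu, C.: Convex Analysis in General Vector Spaces. World Scientific, River Edge (2002)
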